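# How Much Randomization Do Market Share Constraints Need? A Cube-Root Approximation Threshold under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

We study a retailer who may randomize over at most $m$ assortments. Customers follow the multinomial logit model, the products come in $K$ disjoint classes, and each class must receive either no demand or at least a prescribed market share. Zhu, Rusmevichientong and Topaloglu analyzed the two ends of this range. With one assortment, no approximation ratio above $\frac12$ is possible unless $P=NP$. With unlimited randomization, there is a fully polynomial-time approximation scheme. We determine how fast the gap closes. For fixed $m\ge2$, assuming $P\ne NP$, the best ratio attainable in polynomial time is $1-\Theta(m^{-1/3})$. Specifically, we give a $(1-9m^{-1/3})$-approximation algorithm that meets every constraint exactly, and we prove that a ratio of $1-\frac1{40}m^{-1/3}$ is NP-hard. When $m\ge 2$ is part of the input, we give a $\frac1{20}$-approximation algorithm and prove that any constant ratio above $1-\frac1e$ is NP-hard. We also find the exact worst-case fraction of the fully randomized revenue that $m$ assortments retain. It is $\min\{1,\frac{m-1}{K}\}$ for arbitrary classes and $\frac m{m+1}$ for singleton classes.

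## 1. Introduction

A vendor is often worth carrying only if it sells enough. Zhu et al. (2026) capture this requirement by asking that each product class have a market share that is either zero or above a threshold. They find that randomizing the assortment helps in two ways. It can raise the optimal revenue by an unbounded factor, although only by a factor of two when the classes are singletons. It also makes the problem easier. The deterministic variant is NP-hard to approximate beyond $\frac12$, while the randomized variant has a fully polynomial-time approximation scheme (FPTAS).

The randomized solution, however, may need more assortments than there are classes. A store that maintains a few shelf plans, or a website that maintains a few page layouts, is in neither variant. In this paper, we ask how many assortments it takes to obtain each of the two benefits. The retailer chooses at most $m$ assortments and their probabilities, and all market share constraints must hold exactly.

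**Main Contributions:** We characterize both the approximability and the revenue as functions of $m$.

*Approximation Threshold.* For each fixed $m\ge2$, we give a polynomial-time algorithm with ratio $1-9m^{-1/3}$ and show that ratio $1-\frac1{40}m^{-1/3}$ is NP-hard. Thus, unless $P=NP$, no fixed amount of randomization gives an approximation scheme, and the unavoidable loss decays as a cube root.

The exponent comes from a tradeoff. Giving a private assortment to each of the $L$ most valuable classes reduces the loss from subset sum obstructions to about $1/L$. These assortments must be taken from the other classes, which costs about $\sqrt{L/m}$. Our algorithm balances the two losses, and our reduction shows that no algorithm avoids both. The constants 9 and $\frac1{40}$ do not match, and the algorithmic bound is informative only for $m>729$.

*Number of Assortments in the Input.* The degree of the polynomial running time above grows with $m$. We give a second algorithm that has ratio $\frac1{20}$ for every $m\ge2$ and is polynomial in $m$ as well. Unless $P=NP$, no algorithm of this kind has a constant ratio above $1-\frac1e$.

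*Value of Additional Assortments.* With $K$ classes, $m$ assortments always retain a fraction $\min\{1,\frac{m-1}K\}$ of the fully randomized revenue. With singleton classes, they retain $\frac m{m+1}$. Both bounds are tight for every $m$, and $m=1$ recovers the two bounds of Zhu et al. (2026). Our worst cases for arbitrary classes use widely separated preference weights. If the weights within each class differ by a factor of at most $\Delta$, then $\log_2\Delta+O(1/\epsilon)$ assortments retain a fraction $1-\epsilon$, whatever the number of classes.

**Related Literature:** The closest work is Zhu et al. (2026), and we build on three of its ideas. These are pairing a lucrative product with a cheap and popular one, encoding subset sum in two classes, and joining candidate solutions for the classes through a multiple-choice knapsack problem. Our formulation refines the sales-based approach of Gallego et al. (2015) and Topaloglu (2013). The reweighting of assortments behind it also appears in Deng et al. (2026).

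Several papers bound the number of assortments in a solution to an unrestricted randomized problem. El Housni et al. (2024) obtain $\min\{K+1,n\}$ for $n$ products and $K$ covering constraints. El Housni et al. (2025) obtain $n$ under balanced market shares, and Deng et al. (2026) obtain $O(n)$ when a cardinality constraint is added. Chen et al. (2022) report the number of assortments in experiments on fair assortment planning. Tang and Yuan (2023) study randomized assortments when every group has a mandatory market share. Barré et al. (2026) choose one assortment for each of finitely many customers under visibility constraints. We are not aware of earlier results on the revenue or the approximability of the model of Zhu et al. (2026) between its two variants.

**Organization:** Section 2 formulates the problem and states the main theorem. Section 3 gives the revenue bounds. Section 4 shows how to remove assortments from a solution, and Section 5 turns this result into an algorithm. Section 6 proves the matching hardness. Section 7 treats $m$ as part of the input. Section 8 concludes.

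## 2. Problem Formulation and Complexity

The set $\mathcal N$ of $n$ products is partitioned into classes $\mathcal N^k$ for $k\in\mathcal K=\{1,\dots,K\}$. Product $i$ has revenue $r_i>0$ and preference weight $v_i>0$. Class $k$ has threshold $\beta^k\in(0,1]$, and $\beta_{\min}$ is the smallest threshold. All data are rationals encoded in binary. Write $v(S)=\sum_{i\in S}v_i$. A customer who sees assortment $S$ buys product $i$ with probability $\phi_i(S)=\mathbf 1(i\in S)\,v_i/(1+v(S))$.

Let $\mathcal H_m$ be the set of distributions supported on at most $m$ assortments. Our problem is

$$\mathsf{opt}_m=\max_{h\in\mathcal H_m}\Big\{\sum_{S}\sum_{i\in\mathcal N}r_i\phi_i(S)h(S)\ :\ \sum_S\sum_{i\in\mathcal N^k}\phi_i(S)h(S)\in\{0\}\cup[\beta^k,1]\ \ \forall k\in\mathcal K\Big\}.\tag{Limited-Support}$$

A class is *active* if its market share is positive. The deterministic and randomized variants have optimal values $\mathsf{opt}_1$ and $\mathsf{opt}_\infty$. An $\alpha$-approximation algorithm runs in polynomial time and returns a feasible $h\in\mathcal H_m$ with expected revenue at least $\alpha\,\mathsf{opt}_m$.

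**Theorem 2.1 (Approximation Threshold)** *Fix $m\ge2$.*

*(a) The Limited-Support problem has a $\max\{\frac1{20},\,1-9m^{-1/3}\}$-approximation algorithm.*

*(b) Unless $P=NP$, it has no $(1-\frac1{40}m^{-1/3})$-approximation algorithm.*

We prove part (a) in Sections 5 and 7, and part (b) in Section 6.

**Cut-Based Formulation:**

We need a formulation in which assortments are easy to count. A finite set $C\subset[0,1]$ of *cuts* divides $[0,1]$ into at most $|C|+1$ intervals. Let $\Sigma(C)$ be the set of subset sums of their lengths. We use three properties.

- The set $\Sigma(C)$ contains $C\cup\{0,1\}$.
- Adding cuts can only enlarge $\Sigma(C)$.
- The $b$ cuts $2^{-1},\dots,2^{-b}$ generate all multiples of $2^{-b}$ in $[0,1]$.

For $y\in[0,1]^n$, the *volume* and *value* of class $k$ are $V^k(y)=\sum_{i\in\mathcal N^k}v_iy_i$ and $R^k(y)=\sum_{i\in\mathcal N^k}r_iv_iy_i$. Their sums over the classes are $V(y)$ and $R(y)$. A pair $(y,W)$ is *admissible* if

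$$1+V(y)\le W\qquad\text{and}\qquad V^k(y)\in\{0\}\cup[\beta^kW,\infty)\quad\forall k\in\mathcal K.$$

**Lemma 2.2 (Cuts and Assortments)** *The value $\mathsf{opt}_m$ is the maximum of $R(y)/W$ over admissible pairs such that $y\in\Sigma(C)^n$ for some $C$ with $|C|\le m-1$. The maximum is attained with $W=1+V(y)$.*

*Proof:* Given such a pair, let $\lambda_1,\dots,\lambda_m$ be the interval lengths, padded with zeros. Choose $S_1,\dots,S_m$ so that $y_i=\sum_{j:i\in S_j}\lambda_j$. Offer $S_j$ with probability $\lambda_j(1+v(S_j))/(1+V(y))$. These probabilities add up to one, and product $i$ is bought with probability $v_iy_i/(1+V(y))$. Hence this solution is feasible and earns at least $R(y)/W$.

Conversely, let $h$ be feasible with support $S_1,S_2,\dots$. Set $1/W=\sum_jh(S_j)/(1+v(S_j))$, $\lambda_j=Wh(S_j)/(1+v(S_j))$ and $y_i=\sum_{j:i\in S_j}\lambda_j$. The $\lambda_j$ add up to one, product $i$ is bought with probability $v_iy_i/W$, and $W=1+V(y)$. The partial sums of the $\lambda_j$, excluding the last, serve as the cuts. ∎

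Setting all coordinates of a class to zero preserves admissibility. We call this *dropping* the class.

The *greedy vector* of volume $z$ on a set of products raises their coordinates from zero to one, in decreasing order of $r_i$, until the volume is $z$. It has the largest value among vectors of volume $z$, and this value is concave and increasing in $z$. It has at most one fractional coordinate, so it costs at most one cut.

**Lemma 2.3 (Trimming)** *Consider items with positive volumes and values, totaling $V$ and $R$. For any $\kappa\ge1$, some subset has volume at most $V/\kappa$ and value at least $R/\kappa$ minus the largest value of an item.*

*Proof:* Sort the items by decreasing ratio of value to volume. The fractional prefix of volume $V/\kappa$ has value at least $R/\kappa$. Discard its fractional item. ∎

## 3. Value of Additional Assortments

We first introduce a family of instances that we use both here and in our hardness proofs.

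**Layered Instances:**

A layered instance has parameters $\eta\in(0,1)$ and $\theta>0$. Class $k$ has a *prize* $\pi^k>0$ and a *demand* $d^k\ge0$, where

$$\sum_k\pi^k=1,\qquad\overline W:=1+\sum_k(d^k+\theta)\le1+\eta,\qquad\beta^k=\frac{d^k+\theta}{\overline W}.$$

Each class contains one *premium* product with weight $\theta$ and revenue $\pi^k/\theta$. Its other products are *fillers*. A filler has an integer *layer* $\ell\ge1$ and a *size* $a\ge1$. Its revenue is $\eta$ and its weight is $aQ^\ell$, where $Q=2A/\theta$ and $A$ is the total size of all fillers.

Consider a feasible solution that offers $S_j$ with probability $h_j>0$, and put $w_j=\overline Wh_j/(1+v(S_j))$. We say that product $i\in S_j$ *sells* $v_iw_j$ in $S_j$. Sales are purchase probabilities multiplied by $\overline W$. Therefore an active class sells at least $d^k+\theta$, and

$$\sum_jw_j+\text{total sales}=\overline W\le2.\tag{1}$$

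The layer of an assortment is the highest layer among its fillers, if it has any. The *top sales* of a class are the sales that its fillers make in assortments of their own layer.

**Lemma 3.1 (Layered Instances)** *(a) Suppose that in each of $p$ layers we can choose a number $u_\ell\in(0,1]$ and a set of fillers so that, for every class $k$, the sum of $u_\ell$ times size over its chosen fillers is $d^k$. Then $\mathsf{opt}_{p+1}\ge1-\eta$.*

*(b) In every feasible solution, each active class has top sales of at least $d^k-2\theta$, and the assortments containing a filler have $\sum w_j\le\theta$. The expected revenue is at most $\eta+\Pi\sum_jw_j/\overline W\le\eta+\Pi$, where $\Pi$ is the total prize of the active classes.*

*Proof:* For (a), set $y_i=1$ for premium products, $y_i=u_\ell Q^{-\ell}$ for chosen fillers, and $y_i=0$ otherwise. The pair $(y,\overline W)$ is admissible, needs at most $p$ cuts, and has $R(y)\ge1$.

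For (b), suppose $S_j$ has layer $\ell$. Then $w_j\le2h_j/Q^\ell\le\theta h_j$. The fillers of lower layers sell at most $AQ^{\ell-1}w_j\le\theta h_j$ in $S_j$, so all such sales add up to at most $\theta$. By (1), a premium product sells at most $2\theta$. Subtracting these two amounts from $d^k+\theta$ gives the bound on top sales. Finally, the fillers earn at most $\eta$, and the premium product of class $k$ earns at most $\pi^k\sum_jw_j/\overline W$. ∎

**Lemma 3.2 (Coverage)** *Given nonempty subsets $E_1,\dots,E_p$ of $\mathcal K$, let $\mathsf{cov}_m$ be the largest fraction of $\mathcal K$ covered by at most $m-1$ of them. For any rational $\eta\in(0,1)$, we can construct in polynomial time an instance with $K$ classes such that, for all $m$, we have $\mathsf{opt}_m\le\mathsf{cov}_m+2\eta$, and $\mathsf{opt}_m\ge1-\eta$ whenever $\mathsf{cov}_m=1$.*

*Proof:* Give every class prize $1/K$ and demand $d=\eta/(2K)$, and set $\theta=d/3$. Class $k$ has a filler of size one in each layer $\ell$ with $k\in E_\ell$. Given a cover, assign each class to one covering set and apply Lemma 3.1(a) with $u_\ell=d$.

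For the upper bound, apply Lemma 3.1(b). If all offered assortments contain fillers, the revenue is at most $\eta+\theta\le2\eta$. Otherwise, the assortments have at most $m-1$ layers. Every active class has positive top sales, so it lies in one of the corresponding sets. ∎

**Arbitrary Product Classes:**

**Theorem 3.3 (Value of $m$ Assortments)** *For all $m,K\ge1$, the infimum of $\mathsf{opt}_m/\mathsf{opt}_\infty$ over instances with $K$ classes and $\mathsf{opt}_\infty>0$ is $\min\{1,\frac{m-1}K\}$.*

*Proof:* Take an admissible pair attaining $\mathsf{opt}_\infty$. Keep the $\min\{K,m-1\}$ classes of largest value, replace each by the greedy vector of the same volume, and drop the others. This uses at most $m-1$ cuts and proves the lower bound. For tightness when $m\le K$, apply Lemma 3.2 to the sets $\{1\},\dots,\{K\}$. We get $\mathsf{opt}_m\le\frac{m-1}K+2\eta$ and $\mathsf{opt}_\infty\ge1-\eta$. Let $\eta\to0$. ∎

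**Singleton Product Classes:**

**Theorem 3.4 (Value with Singleton Classes)** *For all $m\ge1$, the infimum of $\mathsf{opt}_m/\mathsf{opt}_\infty$ over instances with singleton classes and $\mathsf{opt}_\infty>0$ is $\frac m{m+1}$.*

*Proof:* Let $(y,W)$ attain $\mathsf{opt}_\infty$ and set $\tau=R(y)/(m+1)$. Call a coordinate of a vector *big* if it contributes more than $\tau$ to the value.

We are done if some admissible pair $(y',W)$ has $m$ big coordinates. Indeed, keep only these $m$, and divide both $y'$ and $W$ by the largest of them. The new pair is admissible, has at most $m-1$ fractional coordinates, and has objective at least $m\tau/W$.

So suppose that $y$ has at most $m-1$ big coordinates. On the other products in its support, replace $y$ by the greedy vector with the same total volume. The result $y'$ has $R(y')\ge R(y)$. Each product that was refilled is at zero or one, and so meets its constraint, except possibly for one product $i$.

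- If there is no such product, or $y'_i$ is not big, drop it. We lose at most $\tau$ and need at most $m-1$ cuts.
- If $y_i'$ is big, then $y'_i>y_i$. Thus $(y',W)$ is admissible, and all of its fractional coordinates are big. Either there are at most $m-1$ of them, or the previous paragraph applies.

For tightness, take $0<\epsilon<1/m$ and products $0,\dots,m$ with $r_i=1$ and $v_i=\epsilon$. Set $\overline y_0=1$, $\overline y_i=1-\epsilon^i$ for $i\ge1$, $\overline W=1+V(\overline y)$ and $\beta^i=\epsilon\overline y_i/\overline W$. The pair $(\overline y,\overline W)$ shows that $\mathsf{opt}_\infty\ge(m+1-o(1))\,\epsilon$ as $\epsilon\to0$.

Suppose all products are active in an admissible pair $(y,W)$. Then $y\ge(W/\overline W)\,\overline y$. Since $y_0\le1$, we have $W\le\overline W$. Since $W\ge1+(W/\overline W)V(\overline y)$, we have $W\ge\overline W$. It follows that $y=\overline y$.

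If $y\in\Sigma(C)^{m+1}$ with $|C|\le m-1$, then $\epsilon^0,\dots,\epsilon^m\in\Sigma(C)$, because $\Sigma(C)$ is closed under $x\mapsto1-x$. Thus each of the $m+1$ disjoint ranges $[\epsilon^i/m,\epsilon^i]$ contains the length of one of the at most $m$ intervals, which is impossible. Hence at most $m$ products are active, and $\mathsf{opt}_m\le m\epsilon$. ∎

**Classes with Comparable Weights:**

The dependence on $K$ in Theorem 3.3 requires very different weights inside a class. We prove the next theorem in Appendix A.

**Theorem 3.5 (Comparable Weights)** *Suppose $v_i\le\Delta v_j$ whenever $i$ and $j$ are in the same class. If $\epsilon\in(0,1)$ and $m\ge\lceil\log_2(\Delta/\epsilon)\rceil+\lceil1/\epsilon\rceil+2$, then $\mathsf{opt}_m\ge(1-3\epsilon)\,\mathsf{opt}_\infty$.*

## 4. Removing Assortments from a Solution

Deleting even one assortment can push many classes below their thresholds. We show that deleting a random set of assortments, and slightly inflating the rest, keeps most of the value. The same operation moves the cuts into a small explicit family.

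Fix a rational $\delta\in(0,\frac12]$ and integers $L\ge1$ and $0\le t\le m$. Set

$$\rho=\frac\delta{10},\qquad b=\Big\lceil\log_2\frac{2m}\delta\Big\rceil,\qquad\xi=\frac{\rho\,\beta_{\min}}{m\,(1+v(\mathcal N))}.$$

Let $\mathsf{Grid}$ consist of $\xi,\ \xi(1+\rho),\ \xi(1+\rho)^2,\dots$, up to the first point that is at least $1+v(\mathcal N)$. Rounding $x\in[0,1+v(\mathcal N)]$ up to $\mathsf{Grid}$ gives at most $(1+\rho)x+\xi$.

For each sequence of at most $m-t$ grid points with total at most one, form the set consisting of its partial sums and $2^{-1},\dots,2^{-b}$. Let $\mathcal C$ be the family of these sets. Each $C\in\mathcal C$ has at most $m-t+b$ cuts. Moreover, $\Sigma(C)$ contains all subset sums of the sequence and all multiples of $2^{-b}$ in $[0,1]$.

**Theorem 4.1 (Sparsification)** *There exist $C\in\mathcal C$, a set $\mathcal B$ of at most $L$ classes, and an admissible pair $(y,W^*)$ with $W^*\le1+v(\mathcal N)$ such that*

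*(i) $y_i\in\Sigma(C)$ for every product outside the classes in $\mathcal B$;*

*(ii) $1+\sum_{k\in\mathcal B}V^k(y)+(1+\rho)\sum_{k\notin\mathcal B}V^k(y)\le W^*$;*

*(iii) $R(y)/W^*\ge\big(1-\frac32\delta-\frac1L-\frac{2t}{\delta m}\big)\,\mathsf{opt}_m$.*

*Proof:* Let $(y^*,W^*)$ attain $\mathsf{opt}_m$ with $W^*=1+V(y^*)$, and put $R^*=R(y^*)$. Write $y_i^*=\sum_{j\in J_i}\lambda_j$, where $\lambda_1,\dots,\lambda_m$ are the interval lengths.

Let $\mathcal B$ contain the $L$ active classes of largest value, or all active classes if there are fewer. On these classes, set $y=y^*$. Every other class has value at most $R^*/L$. Apply Lemma 2.3 with $\kappa=1+\frac32\delta$ to the remaining active classes. We obtain a set $\mathcal A$ with

$$\kappa\sum_{k\in\mathcal A}V^k(y^*)\le\sum_{k\notin\mathcal B}V^k(y^*),\qquad\sum_{k\in\mathcal A\cup\mathcal B}R^k(y^*)\ge\Big(1-\frac32\delta-\frac1L\Big)R^*.\tag{2}$$

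Drop all classes outside $\mathcal A\cup\mathcal B$.

*The cuts.* Let $\mathcal J=\{j:\lambda_j<\frac1{2m}\}$, and let $\mathcal D$ be a uniformly random subset of $\{1,\dots,m\}$ of size $t$. For $j\in\mathcal J\setminus\mathcal D$, let $\mu_j$ be $(1+\delta)\lambda_j$ rounded up to $\mathsf{Grid}$. There are at most $m-t$ such numbers, and their sum is at most $\frac12(1+\delta)(1+\rho)+\rho<1$. They therefore define a set $C\in\mathcal C$.

*The coordinates.* Consider $k\in\mathcal A$. Call $i\in\mathcal N^k$ *light* if $y_i^*<\frac1{2m}$, in which case $J_i\subseteq\mathcal J$. For a light product, set $y_i=\sum_{j\in J_i\setminus\mathcal D}\mu_j$. For any other product, round $y_i^*$ up to a multiple of $2^{-b}$, so that $y^*_i\le y_i\le\min\{1,(1+\delta)y_i^*\}$. Property (i) holds.

In both cases $y_i\le(1+\delta)(1+\rho)y_i^*+m\xi$. Also, $m\xi\,v(\mathcal N)\le\rho\beta_{\min}\le\rho V^k(y^*)$. Hence

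$$(1+\rho)V^k(y)\le(1+\delta)(1+\rho)^3\,V^k(y^*)\le\kappa V^k(y^*).$$

The last inequality holds at $\delta=0$ and $\delta=\frac12$, and in between by convexity. Together with (2), it gives (ii).

*The thresholds.* Summing over the light products of class $k$, define $X^k=\sum_iv_iy_i^*$ and $Y^k=\sum_iv_i\sum_{j\in J_i\cap\mathcal D}\lambda_j$. Say that the class *fails* if $Y^k>\frac\delta{1+\delta}X^k$. Since $\mathbb EY^k=\frac tmX^k$, Markov's inequality bounds the failure probability by $\frac tm\cdot\frac{1+\delta}\delta$.

If the class does not fail, its light products have new volume at least $(1+\delta)(X^k-Y^k)\ge X^k$. Then $V^k(y)\ge V^k(y^*)\ge\beta^kW^*$. Drop all classes that fail. The resulting pair is admissible and still satisfies (i) and (ii).

*The value.* Fix $k\in\mathcal A$. Deleting the terms indexed by $\mathcal D$ costs at most $\frac tmR^k(y^*)$ in expectation, and all rounding is upward. Failure costs at most another $\frac tm\frac{1+\delta}\delta R^k(y^*)$ in expectation. Since $\delta\le\frac12$, the sum is at most $\frac{2t}{\delta m}R^k(y^*)$. By (2), some outcome of $\mathcal D$ satisfies (iii). ∎

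## 5. Approximation Algorithm for a Fixed Number of Assortments

We now search for the solution in Theorem 4.1, following the plan of Zhu et al. (2026) of generating candidates and joining them. Rounding $W$ up to a grid could violate a tight threshold. We avoid this by adding to the grid each value of $W$ at which a candidate becomes tight.

**Generating Candidate Solutions:**

The next lemma is a standard discretized dynamic program, in the spirit of Désir et al. (2022) and Zhu et al. (2026). Its proof is in Appendix B.

**Lemma 5.1 (Candidates)** *Given a class $k$, a finite set $\Sigma\subset[0,1]$ of rationals and $\rho\in(0,1)$, we can compute a set $\mathcal Y^k(\Sigma)\subseteq\Sigma^{\mathcal N^k}$, in time polynomial in the size of these data and $1/\rho$, with the following property. For every $y\in\Sigma^{\mathcal N^k}$, some $y'\in\mathcal Y^k(\Sigma)$ satisfies*
$$V^k(y)\le V^k(y')\le(1+\rho)V^k(y),\qquad R^k(y')\ge R^k(y)/(1+\rho).$$

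**Approximation Algorithm:**

For every $C\in\mathcal C$ and every set $\mathcal B$ of at most $L$ classes, carry out the following steps.

**Step 1. (Ordinary Classes)** For $k\notin\mathcal B$, the candidates are the vectors in $\mathcal Y^k(\Sigma(C))$.

**Step 2. (Denominators)** Collect the grid points, the numbers $v(\mathcal N^k)/\beta^k$ for all $k$, and the numbers $V^k(y')/\beta^k$ for all candidates $y'$ from Step 1. Let $\mathcal W$ consist of those that are at least one. Run Steps 3 and 4 for each $W\in\mathcal W$.

**Step 3. (Classes with Private Cuts)** For $k\in\mathcal B$, the candidates are the greedy vectors with volumes $z\in\mathsf{Grid}\cup\{\beta^kW\}$ such that $z\le v(\mathcal N^k)$.

**Step 4. (Knapsack)** In each class $k$, allow the zero vector and the candidates of volume at least $\beta^kW$. Choose one allowed vector per class, with total volume at most $W-1$ and total value within a factor $1-\rho$ of the maximum. This is a multiple-choice knapsack problem, which has an FPTAS; see Kellerer et al. (2004).

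Return the solution with the largest ratio of value to $W$, converted to assortments by Lemma 2.2.

**Theorem 5.2 (Assortments versus Accuracy)** *For fixed $m,\delta,L,t$, the algorithm runs in polynomial time. Its output meets all market share constraints, uses at most $m-t+L+b+1$ assortments, and has expected revenue at least*
$$\Big(1-2\delta-\frac1L-\frac{2t}{\delta m}\Big)\,\mathsf{opt}_m.$$

*Proof:* The grid has polynomial size, $|\mathcal C|\le(|\mathsf{Grid}|+1)^m$, and $|\Sigma(C)|\le2^{m+b+1}$. There are at most $(K+1)^L$ choices of $\mathcal B$. Thus the running time is polynomial. Every solution from Step 4 is admissible. It needs the cuts in $C$ and at most one more cut per class in $\mathcal B$, which gives the bound on assortments.

Take $C,\mathcal B,y,W^*$ from Theorem 4.1. Let $W$ be the smallest element of $\mathcal W$ that is at least $W^*$, so that $W\le(1+\rho)W^*$. We construct a feasible solution for Step 4. Classes with $V^k(y)=0$ receive the zero vector. The others are treated as follows.

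- For $k\notin\mathcal B$, use the candidate $y'$ that Lemma 5.1 associates with $y$. The number $V^k(y')/\beta^k$ is at least $W^*$ and lies in $\mathcal W$. It is therefore at least $W$, and $y'$ is allowed.
- For $k\in\mathcal B$, the same reasoning gives $v(\mathcal N^k)\ge\beta^kW$. Round $V^k(y)$ down to the grid, which is possible as $V^k(y)\ge\beta_{\min}\ge\xi$. Let $z^k$ be the maximum of the result and $\beta^kW$. The greedy vector of volume $z^k$ is allowed, and by concavity its value is at least $R^k(y)/(1+\rho)$. Since $V^k(y)\ge\beta^kW^*$, we have $z^k\le V^k(y)+\beta^k(W-W^*)$.

The thresholds of the active classes add up to at most one. By Theorem 4.1(ii), the total volume is thus at most $(W^*-1)+(W-W^*)=W-1$. The algorithm therefore earns at least
$$\frac{1-\rho}{(1+\rho)^2}\,\frac{R(y)}{W^*}\ge(1-3\rho)\,\frac{R(y)}{W^*}.$$
Theorem 4.1(iii) and $3\rho<\delta/2$ complete the proof. ∎

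**Corollary 5.3 (Cube-Root Guarantee)** *For each fixed $m$, the Limited-Support problem has a $(1-9m^{-1/3})$-approximation algorithm.*

*Proof:* We may assume $x=m^{1/3}>9$. Set $L=\lceil x\rceil$, $\delta=2/L$ and $t=L+b+1$, so that the output has at most $m$ assortments. We have $10\le L\le\frac{10}9x$ and $b=\lceil\log_2(mL)\rceil\le4\log_2L+1$. Hence $t\le3L\le m$. The loss in Theorem 5.2 is at most
$$\frac5L+\frac{3L^2}{x^3}\le\Big(5+\frac{300}{81}\Big)\frac1x<\frac9x.\qquad∎$$

Taking $t=0$ instead shows that, for fixed $m$ and $\epsilon$, we can earn $(1-\epsilon)\,\mathsf{opt}_m$ in polynomial time with $O(1/\epsilon+\log m)$ extra assortments.

## 6. Matching Hardness of Approximation

We prove Theorem 2.1(b) by reduction from subset sum, which is NP-complete; see Garey and Johnson (1979). Given positive integers $a_1,\dots,a_N$ and $T$, it asks whether some subset of the $a_i$ adds up to $T$.

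Our instance holds $L$ copies of this problem in separate layers. Each copy needs one assortment if the answer is yes, and at least two otherwise. The other classes make it expensive to give up $L$ further assortments.

**Construction of the Instance:**

Assume for now that $m\ge3$. Set $L=\lfloor m^{1/3}\rfloor$, $M=m-1-L$, $K=2L+1+M+M^L$, $P=LM^L+1$ and

$$\eta=\frac1{1000m},\qquad D=\frac\eta{2L+1},\qquad\Gamma=\frac D{2T+2},\qquad\gamma=\frac\Gamma{(M+1)P},\qquad\theta=\frac\gamma{5K}.$$

We build a layered instance with $L$ *core layers* and $M$ *outer layers*, numbered $1,\dots,m-1$. There are three groups of classes. Each group has total prize $\frac13$, divided equally among its members.

- *Core classes.* An *anchor* class has demand zero and no fillers. Each core layer has two classes of demand $D$. The first has fillers of sizes $a_1,\dots,a_N$ in that layer. The second has one filler of size $T$ in that layer.
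- *Guard classes.* Each outer layer has one class of demand $P\gamma$, with one filler of size $P$ in that layer.
- *Tuple classes.* Each $L$-tuple of outer layers, with repetitions allowed, has one class of demand $L\gamma$. For each entry of the tuple, the class has one filler of size one in that layer.

The tuple demands and $K\theta$ add up to at most $P\gamma$. Hence $\overline W\le1+2LD+\Gamma\le1+\eta$, as required. For fixed $m$, the construction takes polynomial time.

**Lemma 6.1 (Yes Instances)** *If some subset adds up to $T$, then $\mathsf{opt}_m\ge1-\eta$.*

*Proof:* Apply Lemma 3.1(a). In each core layer, choose that subset and the filler of size $T$, with $u_\ell=D/T$. In each outer layer, choose all fillers, with $u_\ell=\gamma$. ∎

**Lemma 6.2 (No Instances)** *If no subset adds up to $T$, then in every feasible solution with at most $m$ assortments, the inactive classes have total prize at least $\frac1{36}m^{-1/3}$.*

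*Proof:* A core class has prize at least $\frac1{9L}$, so we may assume that all core classes are active. Let $p$ be the number of inactive guards. If $p>\frac M{12L}$, their prize exceeds $\frac1{36L}$. So we may also assume that $p\le\frac M{12L}$. We show that many tuple classes are inactive.

*There is little spare market share.* Since the anchor is active, $\sum_jw_j\ge1$. By Lemma 3.1(b), some offered assortment has no filler. By (1), total sales are at most $\sum_kd^k+K\theta$. For an active class, let $e^k\ge0$ be its sales minus $d^k$. Then

$$\sum_{k\text{ active}}e^k\le\sum_{k\text{ inactive}}d^k+K\theta\le(p+1)P\gamma\le\Gamma.\tag{3}$$

*Each core layer has at least two assortments.* A core layer $\ell$ has at least one assortment, since its two classes have top sales of at least $D-2\theta>0$. Suppose $S_j$ is the only one. The top sales of the two classes are then $w_jQ^\ell a$ and $w_jQ^\ell T$, where $a$ is a subset sum of $a_1,\dots,a_N$. By Lemma 3.1(b) and (3), both lie in $[D-\Gamma,D+\Gamma]$. Therefore
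$$\frac{|a-T|}T\le\frac{2\Gamma}{D-\Gamma}=\frac2{2T+1}<\frac1T.$$
This forces $a=T$, a contradiction.

*At least $L$ outer layers are empty.* At most $m-1-2L=M-L$ assortments remain for the outer layers. Let $Z$ be the set of outer layers with no assortment. The number of outer layers with two or more assortments is at most $|Z|-L$. The guard of a layer in $Z$ has no top sales and is inactive. Thus $L\le|Z|\le p$.

*The other outer layers have little to spare.* Call an outer layer *regular* if it has exactly one assortment and its guard is active. At most $2p-L$ outer layers are not regular. Set $g_\ell=1$ for these layers. For a regular layer with guard $k$, set $g_\ell=e^k/(P\gamma)$. By (3),

$$\sum_\ell g_\ell\le(2p-L)+(p+1)\le3p.\tag{4}$$

If layer $\ell$ is regular, its assortment $S_j$ contains the filler of the guard, because the guard has positive top sales. So $w_jPQ^\ell\le P\gamma(1+g_\ell)$. A filler of size one in this layer thus contributes at most $\gamma(1+g_\ell)$ to top sales.

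*Many tuple classes are inactive.* Draw a tuple $(\ell_1,\dots,\ell_L)$ uniformly at random. For $s=1,\dots,L$, let $\mathcal E_s$ be the event that $\ell_s\in Z$ and $\sum_{s'\ne s}g_{\ell_{s'}}\le\frac12$. On $\mathcal E_s$, all entries other than $\ell_s$ are regular. In particular, the events $\mathcal E_s$ are disjoint.

On $\mathcal E_s$, the top sales of the tuple class are at most $(L-\frac12)\gamma<L\gamma-2\theta$, so the class is inactive. By independence, Markov's inequality and (4),
$$\mathbb P(\mathcal E_s)\ge\frac{|Z|}M\Big(1-\frac{6Lp}M\Big)\ge\frac L{2M}.$$
The inactive tuple classes therefore have prize at least $\frac{L^2}{6M}$. Since $L\ge\frac12m^{1/3}$, this is at least $\frac1{24}m^{-1/3}$. ∎

For $m=2$, we have $L=1$ and $M=0$. Use only the three core classes, each with prize $\frac13$. Lemma 6.1 is unchanged. In a no instance, the argument above shows that activating all three classes takes three assortments, so Lemma 6.2 holds as well.

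*Proof of Theorem 2.1(b):* On a yes instance, an algorithm with the stated ratio earns at least $1-\frac1{40}m^{-1/3}-\eta$. On a no instance, Lemmas 3.1(b) and 6.2 give $\mathsf{opt}_m\le1-\frac1{36}m^{-1/3}+\eta$. Since $2\eta<\frac1{360}m^{-1/3}$, the algorithm would decide subset sum. ∎

## 7. Constant Factor with the Number of Assortments in the Input

**Theorem 7.1 (Arbitrary Number of Assortments)** *When $m\ge2$ is part of the input, the Limited-Support problem has a $\frac1{20}$-approximation algorithm. Unless $P=NP$, it has no $\alpha$-approximation algorithm for any constant $\alpha>1-\frac1e$.*

For the hardness, we use a result of Feige (1998). For every $\epsilon>0$, given a set system and an integer $q$, it is NP-hard to distinguish the case where $q$ sets cover the ground set from the case where any $q$ sets cover at most a fraction $1-\frac1e+\epsilon$. The claim follows from Lemma 3.2 with $m=q+1$ and small constants $\epsilon$ and $\eta$.

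For the algorithm, Theorem 3.3 allows us to assume $m\le K+1$. Use the grid of Section 4 with $\rho=\frac1{20}$. Let $\Lambda$ consist of the number one and the grid points below one. Let $(y^*,W^*)$ attain $\mathsf{opt}_m>0$ with $W^*=1+V(y^*)$. Write $y_i^*=\sum_{j:i\in S_j}\lambda_j$ and $R^*=R(y^*)$. The next lemma shows that we may restrict each class to a single cut.

**Lemma 7.2 (One Cut per Class)** *There is a random nonempty set $C\subseteq\Lambda$ with $|C|\le m-1$ and the following property. For each active class $k$, on an event $\mathcal F^k$ of probability at least $\frac14$, we can choose $c\in C$ and $y\in\{0,c,1\}^{\mathcal N^k}$ so that*
$$V^k(y^*)\le V^k(y)\le3(1+\rho)V^k(y^*),\qquad\mathbb E[R^k(y)\mid\mathcal F^k]\ge R^k(y^*).$$

*Proof:* Make $m-1$ independent draws. In each, pick $j\in\{1,\dots,m\}$ and $U\in(0,1]$ uniformly and independently. Round $\min\{1,\lambda_j/U\}$ up to $\Lambda$ and add the result to $C$.

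Fix $k$ and put $z=V^k(y^*)$. Let $G=\{i\in\mathcal N^k:v_i>z\}$ and $X=\sum_{i\in G}v_iy_i^*$. On $\mathcal N^k\setminus G$, take the greedy vector of volume $z-X$ and round its fractional coordinate up to one. Its volume lies in $[z-X,2z-X]$, and its value is at least that of $y^*$ on these products. If $X=0$, set $y=0$ on $G$ and we are done.

Otherwise, let $x_j=\lambda_jv(S_j\cap G)$, so that $\sum_jx_j=X$. Call a draw *good* if $\frac{x_j}{2X}<U\le\frac{x_j}X$. A draw is good with probability $\frac1{2m}$. The event $\mathcal F^k$ that some draw is good has probability $1-(1-\frac1{2m})^{m-1}$. This equals $\frac14$ for $m=2$ and is at least $1-e^{-1/3}>\frac14$ for $m\ge3$.

Take the first good draw, with index $j$ and cut $c$. Set $y_i=c$ on $S_j\cap G$ and $y_i=0$ on the rest of $G$. Since $X\le z<v(S_j\cap G)$, we have
$$\frac X{v(S_j\cap G)}\le c\le\frac{2(1+\rho)X}{v(S_j\cap G)}+\xi.$$
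The volume on $G$ thus lies in $[X,\,2(1+\rho)X+\rho z]$, which gives the bounds on $V^k(y)$.

The value on $G$ is at least $\frac X{x_j}\lambda_j\sum_{i\in S_j\cap G}r_iv_i$. Given $\mathcal F^k$, index $j$ occurs with probability $x_j/X$. The conditional expected value on $G$ is therefore at least $\sum_{i\in G}r_iv_iy_i^*$. ∎

*Proof of Theorem 7.1:* It remains to give the algorithm. It returns the best solution found in two phases.

First, solve the randomized problem for each class $k$ alone. This is the linear program of maximizing $\sum_{i\in\mathcal N^k} r_ix_i$ subject to $x_0+\sum_i x_i=1$, $\sum_i x_i\ge\beta^k$ and $0\le x_i\le v_ix_0$. A solution gives the admissible pair with $y_i=x_i/(v_ix_0)$ and $W=1/x_0$. Its greedy version needs only two assortments. This phase succeeds if some class has $R^k(y^*)\ge R^*/20$, so assume that none does.

Second, compute the candidates $\mathcal Y^k(\{0,c,1\})$ for all $k$ and $c\in\Lambda$, and form $\mathcal W$ from them as in Step 2. By enumeration, we may suppose that we know the smallest $W\in\mathcal W$ with $W\ge W^*$. We may also suppose that we know a power $\tau$ of $1+\rho$ in $[0.11R^*,0.1155R^*]$. There are polynomially many choices, because $\beta_{\min}\min_ir_i\le R^*\le v(\mathcal N)\max_ir_i$.

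Retain the candidates $y'$ with $\beta^kW\le V^k(y')\le W-1$. Give each the *score* $R^k(y')-\tau V^k(y')/(W-1)$. Let $s^k(c)$ be the maximum of zero and the scores of the retained candidates in $\mathcal Y^k(\{0,c,1\})$. Define
$$F(C)=\sum_k\max_{c\in C}s^k(c),\qquad F(\varnothing)=0.$$
This function is monotone and submodular. So the greedy algorithm attains a fraction $1-\frac1e$ of its maximum subject to $|C|\le m-1$; see Nemhauser et al. (1978).

To bound the maximum, apply Lemma 5.1 to the vectors in Lemma 7.2. The resulting candidates have volume in $[V^k(y^*),4V^k(y^*)]$. As in Theorem 5.2, their volume is at least $\beta^kW$. They are therefore retained whenever $4V^k(y^*)\le V(y^*)$. At most three classes violate this condition, so the classes that satisfy it have total value at least $0.85R^*$. Taking expectations over the random set $C$ gives
$$\max_{|C|\le m-1}F(C)\ge\frac14\Big(\frac{0.85R^*}{1.05}-4\tau\Big)\ge0.086R^*.$$
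The greedy set thus has $F(C)\ge0.054R^*$.

For each class with a positive term in $F(C)$, pick a candidate attaining that term. If the total volume is at most $W-1$, these candidates form an admissible solution of value at least $F(C)$.

Otherwise, some subcollection has volume between $\frac12(W-1)$ and $W-1$. To find it, take a single candidate in this range if there is one, and otherwise add candidates until the range is reached. All scores are positive, so its value is at least $\tau/2\ge0.055R^*$.

In both cases we use only the cuts in $C$. Since $W\le1.05W^*$, the revenue is at least $\frac{0.054}{1.05}\,\mathsf{opt}_m>\frac1{20}\,\mathsf{opt}_m$. ∎

## 8. Conclusions

The two benefits of randomization arrive at different rates. In the worst case, each assortment after the first recovers a fraction $1/K$ of the fully randomized revenue. The loss forced by computation, assuming $P\ne NP$, is of order $m^{-1/3}$ for fixed $m$, regardless of the number of classes. We leave three questions open: the leading constant in this rate, the exact threshold for two assortments, and the best ratio between $\frac1{20}$ and $1-\frac1e$ when $m$ is part of the input.

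## Appendix A: Proof of Theorem 3.5

Let $(y,W)$ attain $\mathsf{opt}_\infty$, with a greedy vector in each class, and put $R=R(y)$. Leave the $\lceil1/\epsilon\rceil$ classes of largest value unchanged, at a cost of one cut each. Every other class has value at most $\epsilon R$. We divide the remaining active classes into two groups and modify each group without increasing its total volume.

The first group consists of the classes that have a coordinate equal to one. Apply Lemma 2.3 with $\kappa=1+\epsilon$ and drop the classes that are not selected. This loses at most $2\epsilon R$. In each selected class, round the fractional coordinate up to a multiple of $2^{-b}$, where $b=\lceil\log_2(\Delta/\epsilon)\rceil$. The volume of the class grows by at most $\epsilon$ times its smallest weight, and hence by a factor of at most $1+\epsilon$. The whole group needs $b$ cuts.

In the second group, each class has exactly one positive coordinate. Replace these coordinates jointly by the greedy vector with the same total volume on the same products. Products that end at zero or one meet their constraints. If a fractional coordinate remains and has not decreased, keep it at a cost of one cut. If it has decreased, drop it and lose at most $\epsilon R$.

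The resulting pair is admissible, has value at least $(1-3\epsilon)R$, and needs at most $\lceil1/\epsilon\rceil+b+1\le m-1$ cuts. ∎

## Appendix B: Proof of Lemma 5.1

Set $\omega=1+\frac\rho{2n}$, so that $\omega^n\le1+\rho$. Process the products of the class in order, keeping a list of partial vectors. At each step, extend every vector in the list by every element of $\Sigma$. Group the nonzero results by the pair $(\lfloor\log_\omega V^k\rfloor,\lfloor\log_\omega R^k\rfloor)$, and put the zero vector in a group of its own. In each group, keep one vector of largest volume. The number of groups is polynomial in the size of the data and $1/\rho$. The final list is $\mathcal Y^k(\Sigma)$.

Fix $y$, and let $V_s$ and $R_s$ be the volume and value of its first $s$ coordinates. We claim that after step $s$, the list contains a vector with volume in $[V_s,\omega^sV_s]$ and value at least $\omega^{-s}R_s$. This holds for $s=0$.

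Given such a vector for step $s-1$, extend it by the next coordinate of $y$. The result has volume in $[V_s,\omega^{s-1}V_s]$ and value at least $\omega^{-(s-1)}R_s$. The vector kept in its group has at least the same volume, at most $\omega$ times that volume, and at least $1/\omega$ times its value. The claim follows by induction, and the last step gives the lemma. ∎
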